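\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\odds}{\operatorname{odds}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf An h-function That Cannot Be Improved at Any Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a single h-function can give an admissible exact confidence interval at every level. For a binomial proportion, with limits nondecreasing in the observation, exactly one nested family of intervals has this property. We construct it by a scalar recursion and show that i) its total length is within $O(n^{-1/2})$ of the minimum; ii) it is the limit of Wang's modification process when $\alpha$ is raised slowly from zero. On a general finite sample space, with nuisance parameters, we find all nested families that are admissible under two given orders. This is a two-sided counterpart of Buehler's construction.
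\end{abstract}

\section{Introduction}

Suppose $h(x,\theta_0)$ is a valid p-value for $H_0:\theta=\theta_0$ for each $\theta_0$. Then
\begin{equation}\label{ci}
C_\alpha(x)=\overline{\{\theta_0:h(x,\theta_0)>\alpha\}}
\end{equation}
is a $1-\alpha$ exact confidence interval for each $\alpha$, where the bar stands for the closed convex hull. Wang (2021, 2023) calls $h$ an h-function. As a function of $\theta_0$, it is a confidence curve in the sense of Birnbaum (1961) and Blaker (2000). The intervals (\ref{ci}) are nested, that is, $C_{\alpha'}(x)\subset C_\alpha(x)$ for $\alpha<\alpha'$. Without nesting, a value may be rejected at level 0.05 and accepted at level 0.10.

Wang (2021) shortens an exact interval by building a new h-function from its limits. The new function belongs to the level at which it was built, and it depends on the initial interval. For a binomial proportion with $n=16$, he lists five admissible 95\% intervals with the same total length, and he shows that Blaker's nested interval is not admissible. This leads to our question. Is there one h-function whose intervals are admissible at all levels, and if so, how many such families of intervals are there?

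Earlier work suggests a conflict between the two requirements. Intervals that are shortest or admissible at a fixed level were obtained by Crow (1956), Blyth and Still (1983), Casella (1986), Schilling and Doi (2014) and Wang (2014). They are not unique, because a lower limit and an upper limit that coincide can be moved together (Casella, 1986). Blaker (2000) showed that the Blyth--Still--Casella intervals are not nested, and Thulin and Zwanzig (2017) found the same defect in other optimized intervals. The sets of Sterne (1954) are nested and have the smallest total size, but they may have gaps. Filling the gaps can make them inadmissible, as Example 2 shows. We know of no earlier two-sided family for a proportion that is nested and admissible at all levels.

We have three goals. The first is to show that such families exist in the usual discrete models, and to describe them. For a one-sided interval, an order on the sample space determines the best limit (Buehler, 1957; Lloyd and Kabaila, 2003; Wang, 2010). We give a recursion that plays this role for two-sided intervals. The second goal is to prove that, for a proportion, there is only one family with nondecreasing limits. No length criterion and no symmetry are assumed: nesting alone removes the freedom that remains at a fixed level. The third goal is to show that Wang's process finds this family, and forgets its initial interval, if the level is changed slowly.

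Section 2 treats existence and Section 3 gives the recursion. Section 4 contains the main result, on a proportion. Section 5 returns to the modification process, and Section 6 discusses the assumptions. The proofs are collected in the Appendix.

\section{Admissibility at all levels}

Throughout, the sample space $S$ is finite. The parameter $(\theta,\eta)$ belongs to a set $H$, where $\eta$ is a nuisance parameter and $\theta$ has a bounded range $[A,B]$. An interval $C(x)=[L(x),U(x)]\subset[A,B]$ is {\it $1-\alpha$ exact} if $P(\theta\notin C(X))\le\alpha$ on $H$. It is {\it admissible} if, in addition, no other $1-\alpha$ exact interval $C'$ has $C'(x)\subset C(x)$ for all $x$. It is admissible {\it in a class} if this holds for the competitors $C'$ in that class. A {\it nested admissible family} is a nested family $\{C_\alpha\}$ in which each $C_\alpha$ is admissible at level $1-\alpha$. The index $\alpha$ ranges over $(0,1)$ unless stated otherwise.

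For finitely many levels, one gets such a family by refining the intervals one after another. For a continuum of levels, some regularity is needed in the argument.

\begin{thm}\label{thm-exist}
Suppose that $H$ is defined by finitely many polynomial inequalities and that each $P(X=x)$ is a polynomial in $(\theta,\eta)$. Let $\cal C$ be the class of all intervals, or the class of intervals whose two limits are nondecreasing functions of a given statistic. Then

i) there is a nested family that is admissible in $\cal C$ at every level;

ii) any such family on $0<\alpha\le\alpha_0$, where $\alpha_0<1$, extends to one on $0<\alpha<1$.
\end{thm}

The theorem covers a proportion, the difference of two independent proportions, and the difference in a matched-pair experiment. Its proof is not constructive, so we turn to a construction.

\section{Constructing two-sided intervals under two orders}

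Let two statistics $V\in\{0,\dots,r\}$ and $W\in\{0,\dots,s\}$ specify the orders of the upper and lower limits. Consider the class ${\cal C}_{V,W}$ of intervals
$$C(x)=[L_{W(x)},U_{V(x)}],\qquad L_0\le\dots\le L_s,\quad U_0\le\dots\le U_r,$$
with all limits in $[A,B]$. In this class, we compare intervals by their limits: $C'$ is inside $C$ if $L'_j\ge L_j$ and $U_i'\le U_i$ for all $i,j$. We allow $C(x)$ to be empty, which cannot happen for an exact interval when $V=W$. For $-1\le i\le r$ and $0\le j\le s+1$, let
$$F_{ij}(\theta)=\sup_{\eta}P(V\le i\ \mbox{ or }\ W\ge j).$$
We assume that these functions are continuous, as they are in the three models above. With $U_{-1}=-\infty$ and $L_{s+1}=+\infty$, the interval is $1-\alpha$ exact if and only if
\begin{equation}\label{exact}
F_{ij}(\theta)\le\alpha\quad\mbox{whenever}\quad U_i<\theta<L_j.
\end{equation}

We describe $L_j$ at all levels by a nondecreasing p-value function $\ell_j$, and $U_i$ by a nonincreasing one, $u_i$. By (\ref{exact}), one of $\ell_j(\theta)$ and $u_i(\theta)$ must be at least $F_{ij}(\theta)$. We let $u_i$ meet this requirement to the left of a point $t_{ij}$, and $\ell_j$ to the right of it. Put $t_{-1,j}=A$, $t_{i,s+1}=B$ and
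\begin{equation}\label{lu}
\ell_{ij}(\theta)=\max_{-1\le k\le i}\ \max_{[t_{kj},\theta]}F_{kj},\qquad
u_{ij}(\theta)=\max_{j\le k\le s+1}\ \max_{[\theta,t_{ik}]}F_{ik},
\end{equation}
where a maximum over an empty set is zero. The initial functions $\ell_{-1,j}$ and $u_{i,s+1}$ are the h-functions of Buehler's one-sided intervals; see Wang (2021, Section 5).

Call $t$ a {\it crossing point} of a nondecreasing $\ell$ and a nonincreasing $u$ if $\ell\le u$ on $[A,t)$ and $\ell\ge u$ on $(t,B]$.

\medskip
{\bf The recursion.} For $i=0,\dots,r$ and, within each $i$, for $j=s,\dots,0$, choose
\begin{equation}\label{rec}
t_{ij}\in[t_{i-1,j},t_{i,j+1}]\ \mbox{ to be a crossing point of $\ell_{i-1,j}$ and $u_{i,j+1}$.}
\end{equation}
These two functions involve only points chosen earlier. In words, each new requirement is assigned to the function that is already the larger. At the end, put $\ell_j=\ell_{rj}$ and $u_i=u_{i0}$. The {\it output} is the family with limits
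\begin{equation}\label{out}
L_j(\alpha)=\inf\{\theta:\ell_j(\theta)>\alpha\},\qquad U_i(\alpha)=\sup\{\theta:u_i(\theta)>\alpha\},
\end{equation}
where $\inf\emptyset=B$ and $\sup\emptyset=A$. Its h-function is
$$h(x,\theta)=\min\{\ell_{W(x)}(\theta),u_{V(x)}(\theta)\},$$
and (\ref{ci}) holds whenever the interval has positive length.

\begin{thm}\label{thm-rec}
Suppose that the functions $F_{ij}$ are continuous.

i) A choice (\ref{rec}) is possible at every step.

ii) Every output is nested and is admissible in ${\cal C}_{V,W}$ at every level. Its h-function is a valid p-value.

iii) Every nested family that is admissible in ${\cal C}_{V,W}$ at every level is an output.
\end{thm}

A step has more than one crossing point only if the two functions are equal to the same constant on an interval. Apart from such coincidences, the two orders determine the family.

\medskip
{\bf Example 1} (the difference of two proportions). Let $X$ and $Y$ be independent Bernoulli variables, let $d=p_1-p_2$, and take $V=W=X-Y+1$. Maximizing over $p_2$ gives
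$$F_{-1,2}=\frac{(1+d)^2}{4},\quad F_{03}=\frac{(1-d)^2}{4},\quad F_{02}=\frac{1+d^2}{2},\quad F_{-1,1}=\min\{1,1+d\}.$$
So $t_{02}=0$. Next, $t_{01}$ solves $1+d=(1+d^2)/2$, which gives $t_{01}=1-\sqrt2=-t_{12}$. The other steps do not change the functions, so the family is unique. At $(x,y)=(1,0)$, its h-function is $(1+d)^2/4$ on $[-1,0)$, $(1+d^2)/2$ on $[0,\sqrt2-1)$, and 1 on $[\sqrt2-1,1]$. \eop

\section{Confidence intervals for a proportion}

Let $X\sim Bino(n,p)$, $q=1-p$ and $f_x(p)=\binom nxp^xq^{n-x}$. With $V=W=X$ we have $F_{ij}(p)=P_p(X\le i\mbox{ or }X\ge j)$. For $0\le i<j\le n$, let $\tau_{ij}\in(0,1)$ be the root of $f_i=f_j$. This is the point where $i$ and $j$ exchange ranks in Sterne's test.

\subsection{The unique family}

\begin{thm}\label{thm-bin}
Let $n\ge1$.

i) There is exactly one nested admissible family $\{C^*_\alpha\}$ for $p$ whose limits are nondecreasing in $x$. Uniqueness still holds if admissibility is required only in the class of intervals with nondecreasing limits. The limits of $C^*_\alpha$ are strictly increasing in $x$, and $U^*_\alpha(x)=1-L^*_\alpha(n-x)$.

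ii) The family is computed as follows. For each $0\le i<n/2$, put $t_{i,n-i}=1/2$. For $j=n-i-1,\dots,i+1$, let $t_{ij}$ be the unique root in $[\tau_{ij},\tau_{i,j+1}]$ of
\begin{equation}\label{scalar}
F_{i-1,j}(p)=\max\{F_{i,j+1}(p),\,F_{i,j+1}(t_{i,j+1})\}.
\end{equation}
Put $t_{n-j,n-i}=1-t_{ij}$, $t_{-1,j}=0$ and $t_{i,n+1}=1$. Then $C^*_\alpha$ is given by (\ref{ci}) with
\begin{equation}\label{hstar}
h^*(x,p)=\begin{cases}
\max\{F_{ix}(t_{ix}),F_{ix}(p)\}, & t_{ix}\le p<t_{i+1,x},\ \ -1\le i\le x-2,\\
1, & t_{x-1,x}\le p\le t_{x,x+1},\\
h^*(n-x,1-p), & p>t_{x,x+1}.
\end{cases}
\end{equation}

iii) For $0\le i<j\le n$,
$$\max\{\tau_{i-1,j},\tau_{i,j-1}\}<t_{ij}<\min\{\tau_{i+1,j},\tau_{i,j+1}\},$$
where undefined terms are omitted.
\end{thm}

Thus about $n^2/4$ equations in one variable, each with a known bracket, give the intervals at all levels and the matching p-values. By Theorem \ref{thm-exist} ii), uniqueness also holds on any range $0<\alpha\le\alpha_0$. It is therefore not caused by low confidence levels that are never used.

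Uniqueness has a negative consequence for refinement methods.

\begin{cor}\label{cor}
Let $n\ge2$. For each $\alpha\in(0,1)$, let $C_\alpha$ be an admissible $1-\alpha$ exact interval with nondecreasing limits that is contained in the interval of Clopper and Pearson (1934). Then $\{C_\alpha\}$ is not nested, even on $0<\alpha<n2^{1-n}$.
\end{cor}

Blaker's interval lies inside the Clopper--Pearson interval, so the corollary applies to its refinements too.

\medskip
{\bf Example 2} ($n=16$). Table \ref{tab} shows the recursion (\ref{scalar}) for $i=0$. It reproduces Sterne's points for $j\ge7$ and leaves them at $j=6$. At $t_{07}$, the function $h^*(0,\cdot)$ drops from 0.0567 to 0.0329, so the 95\% upper limit at $x=0$ is $t_{07}=0.2083$. The Clopper--Pearson limit is 0.2060, and the limits of the five admissible intervals in Wang (2021) range from 0.2012 to 0.2188.

To see why Sterne's points must be left, take $\alpha=0.0565$ and fill the gaps in his sets. The lower limit at $x=6$ is then $\tau_{06}$. The intervals at $x=0,\dots,5$ all cover a neighborhood of this point, and $P(X\ge6)=0.0562<\alpha$ at the point. So this limit can be raised. \eop

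\begin{table}[h]
\centering
\caption{Sterne's points $\tau_{0j}$, the points $t_{0j}$ and the p-values at $x=0$ when $n=16$, rounded to four decimals.}\label{tab}
{\footnotesize
\begin{tabular}{l|ccccccccc}
$j$ & 9&8&7&6&5&4&3&2&1\\ \hline
$\tau_{0j}$ & .2615&.2345&.2083&.1827&.1576&.1328&.1082&.0837&.0588\\
$t_{0j}$ & .2615&.2345&.2083&.1831&.1587&.1346&.1108&.0869&.0626\\
$h^*(0,t_{0j})$ & .0180&.0325&.0567&.0960&.1590&.2580&.4108&.6444&1
\end{tabular}}
\end{table}

\subsection{The total interval length}

Length plays no part in the definition of $C^*_\alpha$. Nevertheless, its total interval length is close to the smallest possible. Write $TIL(C)=\sum_{x=0}^n\{U(x)-L(x)\}$.

\begin{thm}\label{thm-til}
For each $\alpha\in(0,1)$, there is a constant $c_\alpha$ such that
$$TIL(C^*_\alpha)\le TIL(C)+c_\alpha n^{-1/2}$$
for every $n$ and every $1-\alpha$ exact interval $C$.
\end{thm}

The smallest total length is of order $n^{1/2}$, so the relative excess is $O(1/n)$. The competitor $C$ need not have monotone limits or belong to a nested family.

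\section{Modifying an interval while the level changes}

For an interval $C(x)=[L(x),U(x)]$ for $p$, Wang (2021) defines
$$T(x,p)=\min\{p-L(x),U(x)-p\},\qquad h_C(x,p)=P_p\{T(X,p)\le T(x,p)\}.$$
Let $M_\alpha C$ be the interval (\ref{ci}) given by $h_C$. His Theorems 1 and 2 state that $M_\alpha C$ is always $1-\alpha$ exact, and that $M_\alpha C\subset C$ if $C$ is $1-\alpha$ exact. In particular, $M_\alpha C^*_\alpha=C^*_\alpha$ for every $\alpha$. He iterates $M_\alpha$ with $\alpha$ fixed. We instead increase $\alpha$ a little at each step.

\begin{thm}\label{thm-slow}
Let $C_0$ be an interval of any level whose limits lie in $[0,1]$ and are strictly increasing in $x$. Let $\alpha\in(0,1)$ be different from the finitely many numbers $F_{ij}(t_{ij})$, $0\le i<j\le n$. Let $0=\alpha_{k0}<\alpha_{k1}<\dots<\alpha_{kk}=\alpha$ be grids whose largest gap tends to zero as $k\to\infty$. Then the limits of
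$$M_{\alpha_{kk}}\cdots M_{\alpha_{k2}}M_{\alpha_{k1}}C_0$$
converge to those of $C^*_\alpha$.
\end{thm}

For $n=16$ and $\alpha=0.05$, the Clopper--Pearson interval, the Wilson interval and the point estimator $X/n$ lead to three different intervals at a fixed level (Wang, 2021, Tables 3 and 4). All three satisfy the assumption on $C_0$, so the process in Theorem \ref{thm-slow} takes them to the same limit.

\section{Discussions}

At one level, admissibility leaves many intervals for a proportion. If the intervals at different levels must agree with one p-value, only one family with nondecreasing limits remains. Theorem \ref{thm-slow} suggests the reason. As $\alpha$ grows from zero, the lower limits move right and the upper limits move left. Two limits that meet wait until $\alpha$ is large enough for them to pass each other. The position of a coincident pair, which is free at a single level, is the place where the two limits met.

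Monotonicity in $x$ cannot be dropped from Theorem \ref{thm-bin}. For $n=2$ and small $\alpha$, keep the upper limits of $C^*_\alpha$, and let $L(0)=0$, $L(2)=1-\sqrt{1-\alpha}$ and $L(1)$ be the smaller root of $2p(1-p)=\alpha$. These intervals are nested and admissible, and Theorem \ref{thm-exist} extends them to all levels. Also, nesting is meant in the weak sense. The function $h^*$ has jumps, like the p-values of Sterne and Blaker, so a limit may be constant on a range of levels. Thulin and Zwanzig (2017) discuss the drawbacks of this.

With a nuisance parameter, Theorem \ref{thm-exist} gives admissibility among all intervals, whereas the explicit recursion gives it within ${\cal C}_{V,W}$. The two notions can differ when limits are tied. We have not determined which orders give a unique output for the difference of two proportions, or which give the shortest one.

\section*{Appendix}

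We use the following fact several times. If $C_k$ is $1-\alpha_k$ exact, $\alpha_k\to\alpha$, and the limits of $C_k$ converge to those of $C$, then $C$ is $1-\alpha$ exact. Indeed, $S$ is finite, and a value missed by the closed interval $C(x)$ is missed by $C_k(x)$ for large $k$.

\medskip
{\bf Proof of Theorem \ref{thm-exist}.} Identify an interval with the vector $(L(x),-U(x))_{x\in S}$. If $C\in\cal C$ is $1-\alpha$ exact, its $1-\alpha$ exact subintervals in $\cal C$ form a nonempty compact set. The lexicographic maximum $R_\alpha(C)$ of this set is admissible in $\cal C$.

Consider the nested families, admissible in $\cal C$, that are indexed by an initial segment $I$ of $(0,1)$, possibly empty. For part ii), require them to extend the given family. By Zorn's lemma, one of them has no proper extension. Let $\beta=\sup I$, with $\beta=0$ if $I$ is empty, and suppose $\beta<1$. If $\beta\notin I$, put $C_\beta=R_\beta(\bigcap_{\alpha\in I}C_\alpha)$, where the intersection over an empty index set is $[A,B]$.

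By the Tarski--Seidenberg theorem, each coordinate of $\alpha\mapsto R_\alpha(C_\beta)$ is semialgebraic. Hence it is monotone on some $(\beta,\beta+\epsilon)$; see van den Dries (1998, Chapters 2 and 3). The limit as $\alpha\downarrow\beta$ is a $1-\beta$ exact subinterval of $C_\beta$ in $\cal C$, so it equals $C_\beta$. Each coordinate is thus monotone and no smaller than its limit at $\beta$, so it is nondecreasing. This extends the family beyond $\beta$, a contradiction. \eop

For an interval in ${\cal C}_{V,W}$, call $L_j$ {\it blocked} if $L_j=B$, or if there is an $i\ge-1$ such that $U_i\le L_j$ and $F_{ij}(\theta)>\alpha$ for values $\theta>L_j$ arbitrarily close to $L_j$. A blocked upper limit is defined symmetrically. The next lemma expresses, under orders, the idea behind the refinements of Casella (1986) and Wang (2014).

\begin{lem}\label{lem-block}
A $1-\alpha$ exact interval in ${\cal C}_{V,W}$ is admissible in this class if and only if all its limits are blocked.
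\end{lem}

{\bf Proof.} If $L_j$ is blocked, an interval inside $C$ with $L_j'>L_j$ violates (\ref{exact}). Suppose $L_j$ is not blocked. Take $\epsilon>0$ so small that $L_j+\epsilon\le B$, no $U_i$ lies in $(L_j,L_j+\epsilon)$, and $F_{ij}\le\alpha$ on $[L_j,L_j+\epsilon)$ whenever $U_i\le L_j$. Replace $L_k$ by $\max\{L_k,L_j+\epsilon\}$ for $k\ge j$. This preserves (\ref{exact}), because $F_{ik}\le F_{ij}$. Upper limits are treated in the same way. \eop

By continuity, blocked limits satisfy the following weaker condition.
\begin{quote}
(W) If $L_j<B$, there is a $k\ge-1$ with $U_k\le L_j$ and $F_{kj}(L_j)\ge\alpha$. If $U_i>A$, there is a $k\le s+1$ with $L_k\ge U_i$ and $F_{ik}(U_i)\ge\alpha$.
\end{quote}

\begin{lem}\label{lem-conv}
Let $\{C_\alpha\}$ be a nested family of $1-\alpha$ exact intervals in ${\cal C}_{V,W}$ that satisfies (W) for all but countably many $\alpha$. Then the family of right limits $\{C_{\alpha+}\}$ is an output of the recursion.
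\end{lem}

{\bf Proof.} Let $\Lambda$ be the set of $\alpha$ at which (W) holds and all limits are continuous in $\alpha$. It is dense in $(0,1)$. With $\sup\emptyset=0$, define
$$\lambda_j(\theta)=\sup\{\alpha:L_j(\alpha)\le\theta\},\qquad \mu_i(\theta)=\sup\{\alpha:U_i(\alpha)\ge\theta\}.$$
If $\max\{\lambda_j(\theta),\mu_i(\theta)\}<\alpha<1$, then $U_i(\alpha)<\theta<L_j(\alpha)$. So (\ref{exact}) gives $F_{ij}\le\max\{\lambda_j,\mu_i\}$, where $\mu_{-1}=\lambda_{s+1}=0$.

For $0\le i\le r$ and $0\le j\le s$, put $t_{ij}=\inf\{\theta:\lambda_j(\theta)\ge\mu_i(\theta)\}$. This array is nondecreasing in each index. Define $\ell_{ij}$ and $u_{ij}$ from it by (\ref{lu}). We have $F_{ij}\le\lambda_j$ to the right of $t_{ij}$ and $F_{ij}\le\mu_i$ to the left. Since $F_{ij}$ is continuous,
\begin{equation}\label{a1}
\ell_j(\theta)\le\lambda_j(\theta),\quad u_i(\theta)\le\mu_i(\theta)\quad\mbox{if $\theta$ is not $A$, $B$ or an entry of the array.}
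\end{equation}

Let $\alpha\in\Lambda$ with $L_j(\alpha)<B$, and let $k$ be the index in (W). To the right of $L_j(\alpha)$ we have $\mu_k<\alpha<\lambda_j$, because the limits are continuous at $\alpha$. Hence $t_{kj}\le L_j(\alpha)$, and
\begin{equation}\label{a2}
\ell_{kj}(\theta)\ge F_{kj}(L_j(\alpha))\ge\alpha\quad\mbox{for }\theta>L_j(\alpha).
\end{equation}
It follows that $\ell_j(\theta)\ge\lambda_j(\theta')$ whenever $\theta'<\theta$. With (\ref{a1}), this gives $\ell_j=\lambda_j$ outside a countable set. Therefore
$$\inf\{\theta:\ell_j(\theta)>\alpha\}=\inf\{\theta:\lambda_j(\theta)>\alpha\}=L_j(\alpha+)$$
for every $\alpha$. The symmetric statements hold for $u_i$.

It remains to show that $t_{ij}$ is a crossing point. Let $\theta>t_{ij}$ be as in (\ref{a1}), and suppose $\ell_{i-1,j}(\theta)<\alpha<u_{i,j+1}(\theta)$ for some $\alpha\in\Lambda$. Then $\mu_i(\theta)>\alpha$. For $t_{ij}<\theta'<\theta$, we get $\lambda_j(\theta')\ge\mu_i(\theta')>\alpha$. So $L_j(\alpha)<\theta\le U_i(\alpha)$, and the index $k$ in (W) is less than $i$. Now (\ref{a2}) gives $\ell_{i-1,j}(\theta)\ge\alpha$, a contradiction. Thus $\ell_{i-1,j}\ge u_{i,j+1}$ at all but finitely many points of $(t_{ij},B]$, and by monotonicity at all of them. The argument on $[A,t_{ij})$ is symmetric. \eop

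{\bf Proof of Theorem \ref{thm-rec}.} i) The entries chosen before step $(i,j)$ are nondecreasing in each index. So $t_{i-1,j}\le t_{i,j+1}$, by comparison with $t_{i-1,j+1}$ or by the boundary values. A crossing point in $[A,B]$ exists because $\ell_{i-1,j}-u_{i,j+1}$ is nondecreasing. For $\theta>t_{i,j+1}$, step $(i,j+1)$ and (\ref{lu}) give
$$u_{i,j+1}(\theta)=u_{i,j+2}(\theta)\le\ell_{i-1,j+1}(\theta)\le\ell_{i-1,j}(\theta).$$
Symmetrically, $\ell_{i-1,j}\le u_{i,j+1}$ to the left of $t_{i-1,j}$. So the point of $[t_{i-1,j},t_{i,j+1}]$ nearest to a crossing point is again a crossing point.

ii) By (\ref{lu}), $\ell_j\ge\ell_{j+1}$, $u_i\le u_{i+1}$ and $F_{ij}\le\max\{u_i,\ell_j\}$, where $u_{-1}=\ell_{s+1}=0$. Hence the output belongs to ${\cal C}_{V,W}$ and satisfies (\ref{exact}). It is nested by (\ref{out}). The event $\{h(X,\theta)\le\alpha\}$ has the form $\{V\le i\mbox{ or }W\ge j\}$ with $u_i(\theta),\ell_j(\theta)\le\alpha$, so $h$ is valid.

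We show that $L=L_j(\alpha)$ is blocked. Assume $L<B$, and let $i\ge-1$ be the least index such that $\ell_{ij}>\alpha$ on $(L,B]$. With $\ell_{-2,j}=0$, there is an $\epsilon>0$ such that
$$\ell_{i-1,j}(\theta)\le\alpha<\max_{[t_{ij},\theta]}F_{ij}\quad\mbox{for }L<\theta<L+\epsilon.$$
So $t_{ij}\le L$. Since $F_{ij}\le\ell_j\le\alpha$ on $[t_{ij},L)$, the continuous function $F_{ij}$ exceeds $\alpha$ at points arbitrarily close to $L$ on the right. If $i\ge0$, the same values of $\theta$ satisfy
$$u_i(\theta)=u_{i,j+1}(\theta)\le\ell_{i-1,j}(\theta)\le\alpha,$$
where the equality holds because $t_{ik}\le t_{ij}<\theta$ for $k\le j$. Hence $U_i(\alpha)\le L$, and $L$ is blocked. Upper limits are symmetric, and Lemma \ref{lem-block} applies.

iii) By Lemmas \ref{lem-block} and \ref{lem-conv}, $\{C_{\alpha+}\}$ is an output. The interval $C_{\alpha+}$ is $1-\alpha$ exact and inside $C_\alpha$, so the two are equal. \eop

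We now consider the binomial model. Write $\odds(p)=p/q$, and let $G(a,b)$ be the geometric mean of the integers $a,\dots,b$. For $0\le i<j\le n$, the first formula below gives $\tau_{ij}$ and the second defines $\sigma_{ij}$:
$$\odds(\tau_{ij})=\frac{G(i+1,j)}{G(n-j+1,n-i)},\qquad \odds(\sigma_{ij})=\frac{G(i+1,j+1)}{G(n-j+1,n-i)}.$$
We need four elementary facts.

(a) The odds of $\tau_{ij}$ is the geometric mean of $k/(n+1-k)$ over $i<k\le j$. So $\tau_{ij}$ is strictly increasing in each index, $i+1\le(n+1)\tau_{ij}\le j$, and $\tau_{n-j,n-i}=1-\tau_{ij}$.

(b) $F_{i-1,j}-F_{i,j+1}=f_j-f_i$, which has the sign of $p-\tau_{ij}$ on $(0,1)$.

(c) For $j\ge i+2$, the function $F_{ij}$ is first strictly decreasing and then strictly increasing. If also $i+j\le n$, it is strictly increasing on $[\tau_{ij},1]$. Indeed,
\begin{equation}\label{deriv}
pqF_{ij}'=qjf_j-p(n-i)f_i,
\end{equation}
and the ratio of the two terms is a constant times $\odds(p)^{j-i-1}$. The odds of $\tau_{ij}$ is the geometric mean of $(j-k)/(n-i-k)$ over $0\le k<j-i$. For $i+j\le n$ this is at most $j/(n-i)$, so $F'_{ij}(\tau_{ij})\ge0$. The one-sided tail $F_{-1,j}$ is strictly increasing on $[0,1]$, and $F_{i,n+1}$ is strictly decreasing.

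(d) $\tau_{ij}<\sigma_{ij}<\min\{\tau_{i,j+1},\tau_{i+1,j}\}$, with undefined terms omitted. This follows by comparing numerators and denominators. For the last term, use $G(i+1,j+1)<G(i+2,j)$, which holds because $(i+1)(j+1)<k(i+j+2-k)$ for $i+2\le k\le j$.

The next inequality keeps the recursion close to Sterne's points.

\begin{lem}\label{lem-key}
For $0\le i<j<n$, we have $F_{i,j+1}(\sigma_{i,j+1})<F_{i-1,j}(\sigma_{ij})$.
\end{lem}

{\bf Proof.} We first note that, for integers $y\ge0$ and $k\ge1$,
\begin{equation}\label{gm}
y+\frac{k+2}{3}\le y+(k!)^{1/k}\le G(y+1,y+k)\le y+\frac{k+1}{2}.
\end{equation}
The middle inequality is the superadditivity of the geometric mean. The first holds for $k=1,2$. It passes from $k\ge2$ to $k+1$ because $\{1+1/(k+2)\}^{k+2}<e<3(k+1)(k+3)/(k+2)^2$.

Put $m=j-i$, $c=n-j$, $G_1=G(i+1,j+1)$ and $G_2=G(c+1,c+m)$. Let $a=\sigma_{ij}=G_1/(G_1+G_2)$ and $b=\sigma_{i,j+1}$. The log odds of $b$ exceeds that of $a$ by $\delta=\delta_1+\delta_2$, where
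$$\delta_1=\frac{1}{m+2}\log\frac{j+2}{G_1},\qquad \delta_2=\frac1{m+1}\log\frac{G_2}{c}.$$
Let $D=\log\{(j+1)/G_1\}>0$ and $E=D+(m+1)\delta_2$. Then $f_i(a)=e^{-D}f_j(a)$.

With $\Delta=\log\{(j+2)/(j+1)\}$, concavity of the logarithm gives $D\ge m\Delta/2$. Also $(m+2)\delta_1=D+\Delta$ and $G_2\le n-i$. Hence
\begin{equation}\label{deltas}
m\delta_1\le D,\qquad m\delta_2\le\log\{(n-i)/c\}.
\end{equation}
Parametrize $[a,b]$ by $\odds(p)=e^{w\delta}\odds(a)$, $0\le w\le1$. Then $f_i/f_j=e^{-D-mw\delta}$. By (\ref{deriv}) and (\ref{deltas}),
\begin{align*}
\frac{1}{\delta}\frac{dF_{i,j+1}}{dw}&=cpf_j\Big\{1-\frac{n-i}{c}e^{-D-mw\delta}\Big\}\\
&\le cpf_j\{1-e^{-(1+w)D}\}\le cpf_j(1+w)(1-e^{-D}).
\end{align*}
The logarithm of $pf_j$ is concave in the log odds. Its slope at $a$ is
$$g=(j+1)(1-a)-ca=(1-a)(j+1-G_1)+a(G_2-c)=ca(e^E-1).$$
So $pf_j(p)\le af_j(a)e^{\kappa w}$, where $\kappa=g\delta>0$. Integration gives
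\begin{equation}\label{int}
F_{i,j+1}(b)-F_{i,j+1}(a)\le\frac{f_j(a)-f_i(a)}{e^E-1}\int_0^1\kappa(1+w)e^{\kappa w}dw.
\end{equation}

We claim that $\kappa\le2E/3$. By (\ref{gm}),
$$j+1-G_1\le\frac{2m}{3},\qquad \frac{m+2}3\le G_2-c\le\frac{m+1}{2}\le\frac{2m+1}3.$$
So $g\le(2m+a)/3$. The inequalities $1-1/y\le\log y\le y-1$ give
$$G_1\delta_1\le\frac{j+2-G_1}{m+2}<\frac23,\qquad G_2\delta_2\ge\frac{G_2-c}{m+1}>\frac13.$$
Thus $a\delta_1<2(1-a)\delta_2$, and so $a\delta<2\delta_2$. Therefore $\kappa\le\frac23(m\delta+\delta_2)\le\frac23E$ by (\ref{deltas}), as claimed.

Finally, $(2k+1)/(k+1)\le(3/2)^k$, with equality only for $k=1$ among $k\ge1$. Hence
$$\int_0^1\kappa(1+w)e^{\kappa w}dw=\sum_{k\ge1}\frac{2k+1}{k+1}\,\frac{\kappa^k}{k!}<e^E-1.$$
The lemma follows from (\ref{int}) and (b). \eop

{\bf Proof of Theorem \ref{thm-bin}.} Consider any run of the recursion with $V=W=X$. Since $F_{x-1,x}=1$, we have $\ell_{x-1,x}=1$ on $[t_{x-1,x},1]$ and $u_{x,x+1}=1$ on $[0,t_{x,x+1}]$. The array is monotone, so the steps with $i\ge j$ change no function. For $0\le i<j\le n$, we prove the following by downward induction on $j-i$.

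(I) The crossing point is unique, $t_{i-1,j}<t_{ij}<t_{i,j+1}$, and $t_{n-j,n-i}=1-t_{ij}$.

(II) If $i+j\le n$, then $\tau_{ij}\le t_{ij}<\sigma_{ij}$.

(III) $\ell_{ij}(p)=\max_{[t_{ij},p]}F_{ij}$ for $p\ge t_{ij}$, and $u_{ij}(p)=\max_{[p,t_{ij}]}F_{ij}$ for $p\le t_{ij}$.

The formulas in (III) hold for $\ell_{-1,j}$ and $u_{i,n+1}$ by definition. The reflection $(x,p)\mapsto(n-x,1-p)$ takes step $(i,j)$ to step $(n-j,n-i)$, so we may assume $i+j\le n$. Write $t^-=t_{i-1,j}$ and $t^+=t_{i,j+1}$. By the induction hypothesis and (d), $t^-<\tau_{ij}$. By the induction hypothesis and (c),
\begin{align*}
\ell_{i-1,j}(p)&=F_{i-1,j}(p)&&\mbox{on }[t^-,1],\\
u_{i,j+1}(p)&=\max\{F_{i,j+1}(p),F_{i,j+1}(t^+)\}&&\mbox{on }[0,t^+],
\end{align*}
and the first function is strictly increasing. So $\psi=\ell_{i-1,j}-u_{i,j+1}$ is continuous and strictly increasing on $[t^-,t^+]$.

If $i+j=n$, reflection gives $t^+=1-t^-$ and $\psi(1/2)=0$, and $\tau_{ij}=1/2$. If $i+j<n$, then
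$$t^-<\tau_{ij}<\sigma_{ij}<\tau_{i,j+1}\le t^+<\sigma_{i,j+1}.$$
Here $\psi(\tau_{ij})\le0$ by (b). Also $F_{i-1,j}(\sigma_{ij})>F_{i,j+1}(\sigma_{ij})$ by (b), and
$$F_{i-1,j}(\sigma_{ij})>F_{i,j+1}(\sigma_{i,j+1})>F_{i,j+1}(t^+)$$
by Lemma \ref{lem-key} and (c). So $\psi(\sigma_{ij})>0$. In both cases $\psi$ has a root in $[\tau_{ij},\sigma_{ij})$ that is interior to $[t^-,t^+]$, and this is the only crossing point. This proves (I), (II) and (\ref{scalar}). Part (III) follows from $F_{i-1,j}\le F_{ij}$, $F_{i,j+1}\le F_{ij}$ and $F_{i,j+1}(t^+)\le F_{i-1,j}(t_{ij})\le F_{ij}(t_{ij})$. The induction is complete.

Thus all runs have the same output $\{C^*_\alpha\}$, and it is symmetric. By Theorem \ref{thm-rec}, it is the only nested family that is admissible at every level among intervals with nondecreasing limits. Formula (\ref{hstar}) follows from (III) and (c). Part iii) follows from (II), (a), (d) and reflection.

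Next we show that the limits are strictly increasing. By (\ref{hstar}), $L_0=0$ and $0<L_j\le t_{j-1,j}<1$ for $j\ge1$. Let $1\le j<n$ and $p=L_{j+1}$. If $p\ge t_{j,j+1}$, then $L_j\le t_{j-1,j}<p$. Otherwise, since $\ell_{j+1}$ is right continuous, $\ell_{j+1}(p)\ge\alpha$. So $F_{k,j+1}(p')\ge\alpha$ for some $k<j$ and $p'\in[t_{k,j+1},p]$. We have $p'>t_{kj}$, by (I) if $k\ge0$ and because $F_{-1,j+1}(0)=0$ if $k=-1$. Also $F_{kj}(p')\ge\alpha+f_j(p')>\alpha$. Hence $\ell_j>\alpha$ slightly to the left of $p'$, and $L_j<L_{j+1}$. The upper limits follow by symmetry.

It remains to prove admissibility among all intervals. Suppose $C'\subset C^*_\alpha$ and $L'(j)>L_j$. Since $L_j$ is blocked, there are $i$ and $p$ with
$$U_i\le L_j<p<\min\{L'(j),L_{j+1}\},\qquad F_{ij}(p)>\alpha.$$
The interval $C'(x)$ misses $p$ for all $x\le i$ and all $x\ge j$, so it is not $1-\alpha$ exact. Upper limits are symmetric. \eop

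{\bf Proof of Corollary \ref{cor}.} Let $\tau=\tau_{0,n-1}<1/2$. Then $2f_0(\tau)=2f_{n-1}(\tau)<n2^{1-n}$. Since $\tau\le t_{0,n-1}$, we have $h^*(0,\tau)\ge F_{0,n-1}(\tau)>2f_0(\tau)$. For $\alpha_0$ slightly larger than $2f_0(\tau)$, this gives $U^*_{\alpha_0}(0)\ge\tau$. The Clopper--Pearson upper limit solves $2f_0(p)=\alpha_0$, so it is less than $\tau$. Hence $C_{\alpha_0}\ne C^*_{\alpha_0}$. By Theorems \ref{thm-exist} ii) and \ref{thm-bin} i), the family is not nested on $(0,\alpha_0]$. \eop

{\bf Proof of Theorem \ref{thm-til}.} All constants depend only on $\alpha$, and we may take $n$ large. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $z=\Phi^{-1}(1-\alpha/2)$ and $v=v(p)=\sqrt{npq}$. We use the following expansion (Uspensky, 1937, Chapter VII). For $v\ge5$, uniformly in $n$, $p$ and $i<j$,
\begin{equation}\label{usp}
1-F_{ij}(p)=\Big[\Phi(y)+\frac{q-p}{6v}(1-y^2)\varphi(y)\Big]_{y_1}^{y_2}+O(v^{-2}),
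\end{equation}
where $y_1=(i+\frac12-np)/v$ and $y_2=(j-\frac12-np)/v$.

Consider a window $\{i+1,\dots,j-1\}$ of $m$ points, where $1\le m\le2zv+2$. Suppose that $p$ and $p'$ belong to $J_{ij}=[\tau_{i-1,j-1},\tau_{i+1,j+1}]$, where an undefined left or right end is read as 0 or 1. By (a), $i$ and $j$ equal $np+O(v)$. Since $np,nq\ge v^2$, both ends are in fact defined for large $v$. On $[i,j+1]$, the function $\rho(k)=\log\{k/(n+1-k)\}$ has $\rho'$ of exact order $v^{-2}$ and $\rho''=O(v^{-4})$. So the average of $\rho$ over consecutive integers in this range differs from its value at their midpoint by $O(v^{-2})$. By (a), both ends of $J_{ij}$ equal $\{(i+j)/2+O(1)\}/n$.

Therefore $v(p')^2=v^2+O(1)$. In (\ref{usp}) at $p'$, we have $y_1+y_2=O(v^{-1})$ and $y_2-y_1=m/v+O(v^{-2})$. Since $\varphi$ is even,
$$1-F_{ij}(p')=2\Phi\Big(\frac m{2v}\Big)-1+O(v^{-2}).$$
Hence there are constants $K$ and $v_0>2K$ with the following property. If $v(p)\ge v_0$ and $p\in J_{ij}$, then, on all of $J_{ij}$,
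\begin{align*}
F_{ij}&<\alpha\quad\mbox{if }m=m^+:=\lceil2zv+K/v\rceil,\\
F_{ij}&>\alpha\quad\mbox{if }m=m^-:=\lfloor2zv-K/v\rfloor.
\end{align*}

Let $N(p)$ and $N^*(p)$ be the numbers of points $x$ with $p\in C(x)$ and with $p\in C^*_\alpha(x)$. Their integrals are the two total lengths. Let $v\ge v_0$. The $m^-$ most probable points form a window with $\tau_{i,j-1}\le p\le\tau_{i+1,j}$, so their probability is less than $1-\alpha$. Thus $N(p)\ge m^-+1$.

The cells $[t_{i,j-1},t_{i+1,j}]$ with $j-i-1=m^+$ cover $[0,1]$, and each lies in $J_{ij}$ by Theorem \ref{thm-bin} iii). If $p$ is interior to such a cell, (III) gives
$$\ell_j(p)\le\max_{[t_{ij},t_{i+1,j}]}F_{ij}<\alpha,\qquad u_i(p)\le\max_{[t_{i,j-1},t_{ij}]}F_{ij}<\alpha.$$
Thus $N^*(p)\le m^+$, apart from finitely many $p$. So, almost everywhere on $\{v\ge v_0\}$, we have $N^*-N\le1$, and $N^*-N\le0$ unless $2zv$ is within $K/v$ of an integer.

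To measure this last set, put $y=2zv$ and $Y=z\sqrt n$. For $p<1/2$,
$$\frac{dp}{dy}=\frac{y}{2Y\sqrt{Y^2-y^2}}\le\frac{y}{2Y^{3/2}\sqrt{Y-y}}.$$
A positive integer $k$ accounts for a range of $y$ of length $O(1/k)$. Those with $k\le Y-2$ contribute $O(Y^{-3/2}\sum_k(Y-k)^{-1/2})=O(1/Y)$. The boundedly many others also contribute $O(1/Y)$, because the integral of $(Y-y)^{-1/2}$ over a range of length $O(1/Y)$ is $O(Y^{-1/2})$.

Finally, apply the bound on $\ell_j$ at a point $p_0<1/2$ with $v_0\le v(p_0)\le2v_0$. There $j=O(1)$, so $N^*=O(1)$ on $[0,p_0)$, an interval of length $O(1/n)$. The half $p>1/2$ is symmetric. Altogether, $\int_0^1(N^*-N)\,dp\le c_\alpha n^{-1/2}$. \eop

{\bf Proof of Theorem \ref{thm-slow}.} We first show that, for $0<\beta<1$, the map $M_\beta$ preserves strict monotonicity of limits in $[0,1]$. Let $C$ have such limits, and let $L^M$ be the lower limit of $M_\beta C$. At the midpoint $c_x$ of $C(x)$, the point $x$ maximizes $T(\cdot,c_x)$. So $h_C(x,c_x)=1$ and $L^M(x)\le c_x$.

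Let $x<n$ and $p=L^M(x+1)$. To prove $L^M(x)<p$, we may assume $p\le c_x<1$. Then $T(x,p)=p-L(x)>T(x+1,p)$. Put $Q=\{y:T(y,p)\le T(x+1,p)\}$, which does not contain $x$. Since $T$ is continuous in $p$,
$$h_C(x+1,p')\le P_{p'}(Q),\qquad h_C(x,p')\ge P_{p'}(Q)+f_x(p')$$
for $p'$ near $p$. The first inequality gives $P_p(Q)\ge\beta$. This excludes $p=0$, for which $0\notin Q$. The second then gives $h_C(x,p')>\beta$ slightly to the left of $p$. So $L^M(x)<p$. Upper limits are symmetric.

Now continue each grid up to 1, with gaps tending to zero, and continue the iteration along it. Let $C^k_\beta$ be the iterate at the largest positive grid point $\beta_k\le\beta$, or $[0,1]$ if there is none. By Wang's two theorems, $\{C^k_\beta\}$ is a nested family of $1-\beta$ exact intervals. By Helly's selection theorem, any subsequence has a further subsequence along which $C^k_\beta\to C_\beta$ for every $\beta$. The limit family is nested and exact, and its limits are nondecreasing in $x$.

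We verify (W) at a continuity point $\beta$ of this family. Let $\tilde C^k$ be the iterate preceding $C^k_\beta$. For each $\epsilon>0$ and large $k$, it lies between $C^k_\beta$ and $C^k_{\beta-\epsilon}$. So it also converges to $C_\beta$. Fix $x$. There are points $p_k\to L_\beta(x)$ with $h_{\tilde C^k}(x,p_k)>\beta_k$. The event that defines this p-value is contained in
$$\{y:\tilde L^k(y)\ge\tilde L^k(x)\}\cup\{y:\tilde U^k(y)\le2p_k-\tilde L^k(x)\}.$$
By strict monotonicity, this set is $\{y\ge x\}\cup\{y\le i_k\}$ for some $i_k\ge-1$. Along a subsequence with $i_k=i$, we obtain $U_\beta(i)\le L_\beta(x)$ and $F_{ix}(L_\beta(x))\ge\beta$. Upper limits are symmetric, so (W) holds.

By Lemma \ref{lem-conv} and the uniqueness of the output, $C_{\beta+}=C^*_\beta$ for every $\beta$. Hence $C^*_\alpha\subset C_\alpha\subset C^*_\beta$ for $\beta<\alpha$. By (\ref{hstar}), $h^*(x,\cdot)$ can be constant on an interval only at one of the heights $F_{ij}(t_{ij})$. So $\beta\mapsto C^*_\beta$ is continuous at the given $\alpha$, and $C_\alpha=C^*_\alpha$. This limit does not depend on the subsequence. \eop

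\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Birnbaum, A. (1961). ``Confidence Curves: An Omnibus Technique for Estimation and Testing Statistical Hypotheses,'' {\it Journal of the American Statistical Association}, 56, 246--249.

Blaker, H. (2000). ``Confidence Curves and Improved Exact Confidence Intervals for Discrete Distributions,'' {\it Canadian Journal of Statistics}, 28, 783--798.

Blyth, C. R. and Still, H. A. (1983). ``Binomial Confidence Intervals,'' {\it Journal of the American Statistical Association}, 78, 108--116.

Buehler, R. J. (1957). ``Confidence Intervals for the Product of Two Binomial Parameters,'' {\it Journal of the American Statistical Association}, 52, 482--493.

Casella, G. (1986). ``Refining Binomial Confidence Intervals,'' {\it Canadian Journal of Statistics}, 14, 113--129.

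Clopper, C. J. and Pearson, E. S. (1934). ``The Use of Confidence or Fiducial Limits Illustrated in the Case of the Binomial,'' {\it Biometrika}, 26, 404--413.

Crow, E. L. (1956). ``Confidence Intervals for a Proportion,'' {\it Biometrika}, 43, 423--435.

Lloyd, C. J. and Kabaila, P. (2003). ``On the Optimality and Limitations of Buehler Bounds,'' {\it Australian \& New Zealand Journal of Statistics}, 45, 167--174.

Schilling, M. F. and Doi, J. A. (2014). ``A Coverage Probability Approach to Finding an Optimal Binomial Confidence Procedure,'' {\it The American Statistician}, 68, 133--145.

Sterne, T. E. (1954). ``Some Remarks on Confidence or Fiducial Limits,'' {\it Biometrika}, 41, 275--278.

Thulin, M. and Zwanzig, S. (2017). ``Exact Confidence Intervals and Hypothesis Tests for Parameters of Discrete Distributions,'' {\it Bernoulli}, 23, 479--502.

Uspensky, J. V. (1937). {\it Introduction to Mathematical Probability}. McGraw-Hill.

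van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures}. Cambridge University Press.

Wang, W. (2010). ``On Construction of the Smallest One-sided Confidence Interval for the Difference of Two Proportions,'' {\it The Annals of Statistics}, 38, 1227--1243.

Wang, W. (2014). ``An Iterative Construction of Confidence Intervals for a Proportion,'' {\it Statistica Sinica}, 24, 1389--1410.

Wang, W. (2021). ``A Unified Approach for Constructing Confidence Intervals and Hypothesis Tests Using h-function,'' arXiv:2108.11578.

Wang, W. (2023). ``On Construction of Optimal Exact Confidence Intervals,'' {\it Statistica Sinica}, 33, 2739--2762.

\endgroup
\end{document}
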